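\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{Trading leaves against noise in edge-sorting rules for minimum spanning trees of clock-like phylogenetic trees.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\citet{KL17a} showed that Kruskal's algorithm, with ties broken by vertex ranks, turns exact tree-additive distances into a minimum spanning tree (MST) that is a contraction of the phylogenetic tree. They maximized the number of internal vertices of this MST, which is the number of vertex groups that CLGrouping can process in parallel. We determine how far this approach extends to inexact distances, for clock-like trees with $n$ taxa, edge lengths at least one, and errors at most $\eps\le 1/16$. We allow every randomized monotone rule that sorts the edges using only the end points and the estimated weight of each edge. Suppose that the rule must return a contraction with probability $0.99$ on every such tree, binary or not. Then the largest number of vertex groups that it can guarantee on the maximally balanced tree is, up to constant factors,
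$$\min\left\{n,\ \eps^{-1}\exp\left(\Theta\left(1/(n\eps^{2})\right)\right)\right\}.$$
For rules that only reorder edges whose weights differ by at most $\delta\le1$, the largest tolerable error is $\Theta(\delta/\sqrt{n\log n})$ with randomization and $\Theta(\delta/n)$ without it, even if only binary trees are considered.
\end{abstract}

\section{Introduction}
Distance-based methods infer a phylogenetic tree from estimates of the pairwise distances between taxa. The method CLGrouping of \citet{Choi11} first computes a minimum spanning tree (MST) over the taxa. Each internal vertex of the MST forms a vertex group with its neighbors, and a small phylogenetic tree is then inferred for each group. The groups can be processed in parallel \citep{Huang14}.

The analysis of CLGrouping rests on a topological correspondence: the MST should be a contraction of the phylogenetic tree. \citet{KL17a,KL17b} observed that this can fail when there are several MSTs. They restored the correspondence by changing the order in which Kruskal's algorithm visits edges of equal weight, using a ranking of the vertices. They also gave an algorithm that selects a vertex-ranked MST with the fewest leaves, that is, with the most vertex groups. Their motivating examples are clock-like trees, in which ties are abundant.

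These guarantees assume exact distances. An arbitrarily small error removes all ties, and the ranks then have no effect. In contrast, neighbor joining recovers a binary tree whenever all errors are less than half the shortest edge length \citep{Atteson99}. The closest work on CLGrouping with estimated distances \citep{Choi11,Zhang21} proceeds by recovering the MST of the exact distances, and \citet{Zhang21} quantify the gap between competing distances that this requires. Clock-like trees have no such gap.

One may try to repair vertex ranking by rounding the weights, by adding vertex penalties to them, or by giving priority to a few taxa. Each of these repairs is a \emph{sorting rule}: the position of an edge depends only on its end points and its own estimated weight, and increasing the weight never moves the edge forward. We determine what the best sorting rule can achieve on clock-like trees with $n$ taxa, edge lengths at least one, and errors at most $\eps\le1/16$. We know of no earlier bounds for this problem.

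We first consider rules that only reorder edges whose weights differ by at most $\delta\le 1$. We show that a deterministic rule of this kind can keep the correspondence only for $\eps=O(\delta/n)$, and a randomized rule only for $\eps=O(\delta/\sqrt{n\log n})$. Both bounds hold already for binary trees. Both are attained by rules that return a vertex-ranked MST of the exact distances (Theorem \ref{thm:radius}).

If that restriction is dropped then any error can be tolerated, because a fixed star is a contraction of every leaf-labeled tree. However, a star has a single vertex group. Our main result (Theorem \ref{thm:groups}) gives the trade-off between error and vertex groups. Among rules that keep the correspondence with probability $0.99$ on all clock-like trees, including non-binary ones, the largest number of groups that can be guaranteed on the maximally balanced tree is of order $\min\{n,\eps^{-1}\exp(\Theta(1/(n\eps^2)))\}$. All $n/2$ groups survive errors up to a small multiple of $1/\sqrt{n\log n}$. Only $\Theta(\sqrt n)$ groups survive at $\eps=1/\sqrt n$. At constant $\eps$, all but a constant number of taxa become leaves.

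Our construction combines two known devices. One is rounding to a randomly shifted grid, as used for example by \citet{Saks99}. The other is a rank-based form of the exponential vertex shifts of \citet{Miller13}. We arrange them so that an edge is lost only if both devices fail at once.

\section{Terminology}
There are $n\ge4$ labeled vertices, called taxa. A \emph{clock-like tree} is a rooted edge-weighted tree whose leaves are the taxa and are equidistant from the root. The other vertices are hidden, and each has at least two children. The tree is binary if each has exactly two. \emph{Throughout, all edge lengths are at least one.}

The \emph{level} of a vertex is twice its distance to the taxa below it. Thus the distance $d_{uv}$ between two taxa is the level of their lowest common ancestor, and the levels of adjacent vertices differ by at least two. A cherry is a pair of taxa that are the only children of a hidden vertex. For $n$ a power of two, the maximally balanced tree $B_n$ is the complete binary tree with unit edge lengths. An \emph{$\eps$-estimate} of a tree assigns to each pair of taxa a number $\hat d_{uv}$ with $|\hat d_{uv}-d_{uv}|\le\eps$.

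A spanning tree $M$ over the taxa \emph{corresponds} to a tree $T$ if the vertices of $T$ can be partitioned into connected cells, each containing exactly one taxon, such that contracting the cells yields $M$. The number $g(M)$ of vertex groups is the number of internal vertices of $M$. Thus $M$ has $n-g(M)$ leaves.

A ranking $\Rk$ is a bijection from the taxa to $\{1,\dots,n\}$, where rank $1$ is the highest. The \emph{vertex-ranked MST} for $\Rk$ is the output of Kruskal's algorithm when the edges $\{u,v\}$ are sorted lexicographically by $(d_{uv},\min\{\Rk(u),\Rk(v)\},\max\{\Rk(u),\Rk(v)\})$.

Random choices are uniform and independent unless stated otherwise. All constants in asymptotic notation are absolute.

\section{Sorting rules}
\begin{definition}
A deterministic \emph{sorting rule} is a total order $\prec$ on the pairs $(e,x)$, where $e$ is a pair of taxa and $x$ is a real number, such that $(e,x)\prec(e,y)$ whenever $x<y$. Its output on the input $\hat d$ is the tree that Kruskal's algorithm constructs when the edges $e$ are visited in the order of $(e,\hat d_e)$. The rule has \emph{tolerance} $\delta$ if $(e,x)\prec(e',y)$ whenever $y>x+\delta$.

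A randomized sorting rule is a distribution over deterministic ones. It has tolerance $\delta$ if all of these do. A rule may depend on $n$ and on the error bound, but not on the input.
\end{definition}

Vertex ranking with a fixed ranking is a sorting rule with tolerance zero. We say that a rule \emph{fails} if its output does not correspond to the underlying tree.

\begin{definition}
A sorting rule is \emph{$\eps$-safe} on a class of trees if, for each tree in the class and each $\eps$-estimate of that tree, the rule fails with probability at most $0.01$.
\end{definition}

By averaging, an $\eps$-safe rule also fails with probability at most $0.01$ when the tree and the $\eps$-estimate are drawn at random, independently of the rule.

Given a deterministic rule and an input, let $\{v,\nu(v)\}$ be the first edge at $v$ in the sorted order. We call $\nu(v)$ the \emph{partner} of $v$.

\begin{lemma}\label{lem:basic}
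Let $M$ be the output of a sorting rule.
\begin{enumerate}[(i)]
\item For each bipartition of the taxa, $M$ contains the first edge that joins the two sides. In particular, $M$ contains each edge $\{v,\nu(v)\}$.
\item If $M$ corresponds to $T$, then edges of $M$ without a common end point have vertex-disjoint paths in $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$. This edge cannot close a cycle when it is visited. $(ii)$. If $\{u,v\}$ is an edge of $M$ then the cells of $u$ and $v$ are adjacent, so their union contains the path from $u$ to $v$.
\end{proof}

\section{Ensuring the correspondence in the presence of errors}
Let $0<\delta\le1$, $0<\eps\le\delta/16$, and $t\in\{1,\dots,n\}$. Write $\ln^+x=\max\{0,\ln x\}$, and put
$$k_0=\lfloor\delta/(16\eps)\rfloor,\qquad \Lambda=\ln^+(t/k_0).$$

\begin{definition}\label{def:rule}
Draw a random ranking $\Rk$ and a random offset $\theta\in[0,\delta/2)$. A taxon is \emph{active} if its rank is at most $t$. An active taxon $v$ of rank $k$ receives the penalty
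$$\pi_v=2\eps\min\{k,k_0\}+\frac{\delta}{8\Lambda}\ln^+(k/k_0),$$
where the second term is omitted if $\Lambda=0$. Inactive taxa receive the penalty zero. The pairs $(\{u,v\},x)$ are sorted lexicographically by
\begin{enumerate}[(i)]
\item the number of inactive taxa among $u$ and $v$,
\item the rounded weight $\lfloor 2(x+\pi_u+\pi_v+\theta)/\delta\rfloor$,
\item $\min\{\Rk(u),\Rk(v)\}$, then $\max\{\Rk(u),\Rk(v)\}$, and finally $x$.
\end{enumerate}
\end{definition}

All penalties lie in $[0,\delta/4]$. Hence, if one weight exceeds another by more than $\delta$, then its rounded weight is strictly larger. In particular, the rule has tolerance $\delta$ when $t=n$.

\begin{thm}\label{thm:rule}
Let $T$ be a clock-like tree. With probability at least $1-256\,n\Lambda(\eps/\delta)^2$, the rule of Definition \ref{def:rule} returns the same tree $M$ for all $\eps$-estimates of $T$, and the following holds.
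\begin{enumerate}[(i)]
\item $M$ corresponds to $T$.
\item Each cherry of $T$ that contains an active taxon contains an internal vertex of $M$.
\item If $t=n$, then $M$ is the vertex-ranked MST for $\Rk$ of the exact distances.
\end{enumerate}
If $t\le k_0$, then this is true for every ranking and every offset.
\end{thm}

\begin{proof}
We follow the surrogate argument of \citet{Choi11} and \citet{KL17a}. For a hidden vertex $h$, let $h^*$ be the lowest ancestor of $h$, possibly $h$ itself, that has an active taxon below it. Let $\Sg(h)$ be the highest ranked taxon below $h^*$. For a taxon $v$, let $\Sg(v)=v$.

For an inactive taxon $v$ we have $\Sg^{-1}(v)=\{v\}$. For an active taxon $v$, the set $\Sg^{-1}(v)$ consists of an upward path from $v$, together with the hidden vertices of those subtrees that hang from this path and contain no active taxon. Thus these sets are connected. Let $M$ be the tree obtained by contracting them. Then $(i)$ holds. If the higher ranked taxon of a cherry is active, then the other taxon is a leaf of $M$ that is attached to it. This gives $(ii)$.

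It remains to bound the probability that the rule misses an edge of $M$. Each edge of $M$ has the form $\{a,b\}$ with $a=\Sg(z)\ne\Sg(h)=b$, where $h$ is the parent of $z$ in $T$. There are two cases. Either $z$ has an active taxon at or below it, and $h^*=h$, or $z$ is an inactive taxon. In both cases $a$ is the highest ranked taxon at or below $z$, the taxon $b$ is the highest ranked one below $h^*$, and $d_{ab}$ is the level of $h^*$.

By Lemma \ref{lem:basic} $(i)$, the rule selects $\{a,b\}$ unless it is preceded by another edge $\{u,v\}$, where $u$ is at or below $z$ and $v$ is not. Suppose that this happens. The first sorting key shows that $v$ is active, and that $u$ is active or equal to $a$. The taxon $v$ lies below $h^*$, since otherwise $\hat d_{uv}\ge\hat d_{ab}+2-2\eps>\hat d_{ab}+\delta$. It follows that
$$d_{uv}=d_{ab},\qquad \Rk(u)\ge\Rk(a),\qquad\Rk(v)\ge\Rk(b),\qquad\pi_u\ge\pi_a,\qquad\pi_v\ge\pi_b.$$
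The third key therefore favors $\{a,b\}$, so $\{u,v\}$ must have a smaller rounded weight. Thus, for some integer $j$,
$$d_{ab}-\eps+\pi_u+\pi_v+\theta<j\delta/2\le d_{ab}+\eps+\pi_a+\pi_b+\theta.$$
This implies the following two events, neither of which depends on the estimate.
\begin{enumerate}[(a)]
\item Below $z$, or below $h^*$, the two highest ranked taxa are active and their penalties differ by less than $2\eps$.
\item A multiple of $\delta/2$ lies within $\eps$ of $d_{ab}+\pi_a+\pi_b+\theta$.
\end{enumerate}

Let $k_1<k_2$ be the two ranks in (a). The first term of the penalty forces $k_1\ge k_0$, so (a) is impossible if $t\le k_0$. Otherwise the second term forces $k_1>k_2e^{-\gamma}\ge k_2(1-\gamma)$, where $\gamma=16\eps\Lambda/\delta$. For a fixed set of taxa, and given $k_2$, the rank $k_1$ is uniform on $\{1,\dots,k_2-1\}$. So the last inequality has probability at most $\gamma k_2/(k_2-1)\le2\gamma$, and (a) has probability at most $4\gamma$.

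Given the ranking, (b) has probability at most $4\eps/\delta$. Both events occur with probability at most $256\Lambda(\eps/\delta)^2$, and a union bound over the edges of $M$ gives the claimed probability.

Finally, let $t=n$. Every other edge $\{u,v\}$ across the bipartition above either has $d_{uv}>d_{ab}$, or has $d_{uv}=d_{ab}$, $\Rk(u)\ge\Rk(a)$ and $\Rk(v)\ge\Rk(b)$. So $\{a,b\}$ belongs to the vertex-ranked MST, which proves $(iii)$.
\end{proof}

\section{Constructing binary trees on which sorting rules fail}
We now show that the product of two small probabilities in Theorem \ref{thm:rule}, and the logarithm $\Lambda$, cannot be avoided. From here on, $K$ is a sufficiently large absolute constant. In the proofs of Lemmas \ref{lem:ladder} and \ref{lem:local}, the constants in asymptotic notation do not depend on $K$.

\subsection{Thresholds of a sorting rule}
Fix a deterministic rule. A taxon $a$ \emph{captures} a taxon $c\ne a$ at $(x,Y)$ if
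$$(\{c,a\},x)\prec(\{c,w\},Y)\quad\text{for all taxa }w\ne c.$$
Let $\tau_Y(c,a)\in[-\infty,Y]$ be the supremum of all $x$ for which this holds. Thus $a$ captures $c$ if $x<\tau_Y(c,a)$, and does not if $x>\tau_Y(c,a)$. For given $c$ and $Y$, every pair $(\{c,a\},x)$ that captures precedes every pair that does not.

For a set $S$ of taxa, let $\tau_Y(c,S)=\max_{a\in S\setminus\{c\}}\tau_Y(c,a)$. If $s=|S|$ is even, let $\mu_Y(S)$ be the $(s/2)$-th largest of the values $\tau_Y(c,S)$, $c\in S$. At least half of these values are $\ge\mu_Y(S)$, and at least half are $\le\mu_Y(S)$.

\begin{definition}
A deterministic rule is \emph{$\ell$-local} at $(s,Y)$ if a random set $S$ of $s$ taxa satisfies $\mu_Y(S)\ge Y-\ell$ with probability at least $0.9$.
\end{definition}

If a rule has tolerance $\delta$, then all its thresholds $\tau_Y(c,a)$ lie in $[Y-\delta,Y]$. So it is $\delta$-local at every $(s,Y)$.

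\subsection{Disjoint random sets of taxa}
\begin{lemma}\label{lem:sampling}
\begin{enumerate}[(i)]
\item Let $S,S'$ be random disjoint $q$-subsets of an $N$-set, where $2q\le N$. If $f$ takes values in $[0,1]$ and $\E f(S)=p$, then $|\E f(S)f(S')-p^2|\le pq/(N-q)$.
\item Draw $\lfloor n/q\rfloor\ge2$ random disjoint sets of $q$ taxa, and perform the same experiment on each set, with independent additional randomness. If an event has probability $p>0$ in one experiment, then it occurs in none of them with probability at most $4q/(np)$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$. The pair $(S,S')$ is a random edge of the Kneser graph, whose eigenvalues are $(-1)^j\binom{N-q-j}{q-j}$ for $0\le j\le q$ \citep{Lovasz79}. After division by the degree, those with $j\ge1$ have absolute value at most $q/(N-q)$. The variance of $f(S)$ is at most $p$.

$(ii)$. Let $m=\lfloor n/q\rfloor$, and apply $(i)$ to the conditional probability of the event given the set. The number of occurrences has mean $mp$ and variance at most $mp+m(m-1)pq/(n-q)\le2mp$. Chebyshev's inequality gives the bound $2/(mp)\le4q/(np)$.
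\end{proof}

\subsection{Ladders}
\begin{lemma}\label{lem:ladder}
Let $0<\eps\le1$, $\eps\le\ell\le2$, and $\eta=\eps/\ell$. Let $L$ be a positive integer and let $\sigma$ be a power of $64$, such that
\begin{equation}\label{eq:parameters}
\frac{K}{n\eta^2}\le L\le\frac1\eta\qquad\text{and}\qquad64^L\le\sigma\le\frac{n\eta}{K}.
\end{equation}
Put $\mathcal S=\{\sigma,\sigma/64,\dots,\sigma/64^{L-1}\}$ and $\mathcal Y=\{\sigma+10,\sigma+20,\dots,11\sigma\}$. Call $(s,Y)\in\mathcal S\times\mathcal Y$ \emph{good} for a deterministic rule if the rule is $\ell$-local at both $(s,Y)$ and $(s,Y-2)$.

There is a distribution over binary clock-like trees with $\eps$-estimates that has the following property. Every deterministic rule for which at least three quarters of the pairs are good fails with probability at least $1/5$.
\end{lemma}

\begin{proof}
\emph{The construction.} Draw $s\in\mathcal S$, and put $q=2s+1$ and $r=\min\{s/4,\lfloor1/\eta\rfloor\}$. Note that $s\ge64$. Draw $\lfloor n/q\rfloor$ disjoint sets of $q$ taxa. On each such set $W$ build a \emph{ladder} as follows, assigning the taxa of $W$ to the leaves at random.

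The \emph{base} of the ladder is a binary clock-like tree with $q-2r$ leaves whose root has level at most $2\lceil\log_2q\rceil\le\sigma$. A path leads upward from this root. Draw an $r$-subset of $\mathcal Y$. Each $Y$ in this subset gives a \emph{step}, which consists of two leaves that are attached to the path. The first leaf, $b$, is attached at level $Y-5$. The second leaf, $c$, is attached at a random level $x\in[Y-\ell,Y]$. A taxon is \emph{lower} than a leaf of a step if it lies in the base or is attached to the path below that leaf.

The distance from $c$ to each lower taxon receives an independent random error $\pm\eps$. No other distance has an error. Finally, join the ladders and the unused taxa into a binary clock-like tree, using levels of at least $12\sigma$.

\emph{Critical steps.} Fix a deterministic rule as in the statement. For a step $(Y,b,c)$, let $a_1,a_2$ be the two taxa of $W\setminus\{c\}$ with the largest thresholds $\tau_Y(c,\cdot)$, with ties broken in a fixed order. Call the step \emph{critical} if
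\begin{enumerate}[(a)]
\item the thresholds of $a_1$ and $a_2$ lie in $[Y-\ell,Y]$ and differ by at most $\eps/2$,
\item $a_1$ and $a_2$ lie in the base, and
\item some taxon in the base captures $b$ at $(Y-5,Y-2)$.
\end{enumerate}
These conditions do not depend on the levels $x$ or on the errors.

Consider a critical step. Let $u$ be the taxon lower than $b$ for which $(\{b,u\},Y-5)$ comes first, and choose $a\in\{a_1,a_2\}\setminus\{u\}$. Say that the step \emph{breaks} if $|x-\tau_Y(c,a)|\le\eps/4$, the error on $\{c,a\}$ is $-\eps$, and the errors on $\{c,u\}$ and $\{c,b\}$ are $+\eps$. This has probability at least $\eta/32$.

Suppose that the step breaks. The taxa lower than $b$ have the estimated distance $Y-5$ from $b$, and all other taxa have at least $Y-2$. So $\nu(b)=u$ by (c). The taxon $a$ captures $c$ at $(x-\eps,Y)$. The thresholds of $u$ and $b$ are at most $x+3\eps/4$, so neither captures $c$ at $(x+\eps,Y)$. The taxa that are not lower than $c$ have an estimated distance of at least $Y$ from $c$. Consequently $\nu(c)$ is lower than $b$ and differs from $u$. The edges $\{b,u\}$ and $\{c,\nu(c)\}$ have no common end point, and both of their paths contain the parent of $b$. By Lemma \ref{lem:basic}, the rule fails.

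Given the assignment of taxa and the subset of $\mathcal Y$, the critical steps break independently. A ladder has $N\le r\le1/\eta$ critical steps, so one of them breaks with probability at least
\begin{equation}\label{eq:break}
1-(1-\eta/32)^N\ge N\eta/64.
\end{equation}

\emph{Selecting a size at which the thresholds are crowded.} For a taxon $c$ and $Y\in\mathcal Y$, list the thresholds $\tau_Y(c,\cdot)$ as $\tau^{(1)}\ge\dots\ge\tau^{(n-1)}$. Put $k(s)=\lceil3n/s\rceil$ and
$$I_s=[\tau^{(k(s))},\tau^{(k(64s))}],\qquad J_s(c,Y)=I_s\cap[Y-\ell,Y].$$
Let $S$ be a random set of $s$ taxa other than $c$. The value $\tau_Y(c,S)$ lies below $I_s$ with probability at most $e^{-3}<0.05$. It lies above $I_s$ with probability at most $s(k(64s)-1)/(n-1)<0.05$. Hence
\begin{equation}\label{eq:window}
\Pr(\tau_Y(c,S)\in I_s)\ge0.9.
\end{equation}

The intervals $J_s(c,Y)$, $s\in\mathcal S$, have disjoint interiors, so their lengths sum to at most $\ell$. Thus at least three quarters of the sizes $s$ satisfy
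\begin{equation}\label{eq:short}
\E_{c,Y}|J_s(c,Y)|\le4\ell/L.
\end{equation}
By the hypothesis on the rule, at least half of the sizes $s$ form a good pair with at least half of the values $Y$. So at least a quarter of the sizes have both properties. Fix such a size $s$.

\emph{Counting critical steps.} Call an $s$-set $S$ with $c\notin S$ \emph{suitable} for $(c,Y)$ if $\tau_Y(c,S)\in J_s(c,Y)$ and $\mu_{Y-2}(S)\ge Y-2-\ell$. Let $p(c,Y)$ be the probability that a random such set is suitable.

Let $(s,Y)$ be good and let $c$ be random. Locality at $(s,Y)$ shows that $\tau_Y(c,S)\ge Y-\ell$ with probability at least $0.45$, as this already holds for a random set of $s-1$ taxa other than $c$. Together with (\ref{eq:window}) and locality at $(s,Y-2)$, this gives $\E_c\,p(c,Y)\ge0.45-0.1-0.1=1/4$. Therefore $\E_{c,Y}\,p(c,Y)\ge1/8$.

Partition $J_s(c,Y)$ into $\beta(c,Y)$ intervals of length at most $\eps/2$, where $1\le\beta(c,Y)\le1+2|J_s(c,Y)|/\eps$. By (\ref{eq:parameters}) and (\ref{eq:short}), $\E_{c,Y}\,\beta\le9/(L\eta)$.

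Consider a random step $(Y,b,c)$ of a ladder, and split $W\setminus\{c\}$ at random into two $s$-sets $S$ and $S'$. Let $A$ be the event that both sets are suitable and that $\tau_Y(c,S)$ and $\tau_Y(c,S')$ lie in the same interval of the partition. We apply Lemma \ref{lem:sampling} $(i)$ to each interval, and then use the Cauchy--Schwarz inequality twice:
$$\Pr(A)\ge\E_{c,Y}\frac{p^2}{\beta}-\frac{2s}{n}\ge\frac{(\E p)^2}{\E\beta}-\frac{2s}{n}\ge\frac{L\eta}{576}-\frac{2\eta}{K}=\Omega(L\eta).$$

The event $A$ implies (a). Given $Y,c,S,S'$, the positions of the taxa of $S\cup S'$ are still uniformly random. If $A$ holds, then $\mu_{Y-2}(S)\ge Y-4$, so at least $s/2$ members of $S$ are captured at $(Y-5,Y-2)$ by another member. With probability at least $(s/2-2)/(2s)\ge1/5$, the taxon $b$ is one of these and differs from $a_1$ and $a_2$. Given $b$, fix $a_0\in S$ that captures it. Each of $a_0,a_1,a_2$ lies outside the base with probability $(2r-2)/(2s-1)\le1/4$. So the step is critical with probability at least $\Pr(A)/20$, and $\E N=\Omega(rL\eta)$.

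By (\ref{eq:break}), a ladder has a breaking step with probability $\Omega(rL\eta^2)$. By Lemma \ref{lem:sampling} $(ii)$ and (\ref{eq:parameters}), the probability that no ladder has one is
$$O\left(\frac{s}{nrL\eta^2}\right)=O\left(\frac1{nL\eta^2}+\frac{\sigma}{n\eta}\right)=O(1/K),$$
which is at most $0.1$. Including the choice of $s$, the rule fails with probability at least $0.9/4>1/5$.
\end{proof}

\subsection{The largest error that a rule of bounded tolerance can handle}
\begin{thm}\label{thm:radius}
There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $0<\delta\le1$.
\begin{enumerate}[(i)]
\item For $\eps=\delta/(160\sqrt{n\ln n})$, some randomized sorting rule with tolerance $\delta$ is $\eps$-safe on all clock-like trees. For $\eps\ge C\delta/\sqrt{n\ln n}$, no such rule is $\eps$-safe on binary clock-like trees.
\item For $\eps=\delta/(16n)$, some deterministic sorting rule with tolerance $\delta$ is $\eps$-safe on all clock-like trees. For $\eps>\delta/(n-3)$, no such rule is $\eps$-safe on binary clock-like trees.
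\end{enumerate}
\end{thm}
\begin{proof}
Both positive statements follow from Theorem \ref{thm:rule} with $t=n$. In $(i)$ we have $\Lambda\le\ln n$. In $(ii)$ we have $k_0=n$, so the ranking and the offset can be fixed.

$(i)$. It suffices to treat $\eps=C\delta/\sqrt{n\ln n}$. Put $\ell=\delta$, $L=\lfloor(\log_2n)/18\rfloor$, and $\sigma=64^L\le n^{1/3}$. Then (\ref{eq:parameters}) holds if $C$ and $n$ are large. All pairs are good for every rule with tolerance $\delta$, so Lemma \ref{lem:ladder} applies.

$(ii)$. Fix a taxon $c$. All thresholds $\tau_{10}(c,\cdot)$ lie in $[10-\delta,10]$. Let $b$ have the smallest threshold. Among the other $n-2$ taxa there are two, $a$ and $u$, whose thresholds differ by at most $\delta/(n-3)$. Name them so that $(\{b,u\},5)\prec(\{b,a\},5)$.

Join $a$ and $u$ at level $2$. Attach $b$ at level $5$, then $c$ at level $\tau_{10}(c,a)$, and then the other taxa at levels $12,14,\dots$. Give $\{c,a\}$ the error $-\eps$, and give $\{c,u\}$ and $\{c,b\}$ the error $+\eps$. Then $\nu(b)=u$ and $\nu(c)=a$, and the rule fails by Lemma \ref{lem:basic}.
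\end{proof}

\section{Relating the number of leaves to the size of the errors}
We now drop the bound on the tolerance. In the next two subsections we show that a safe rule that produces many vertex groups has to be local, so that Lemma \ref{lem:ladder} still applies.

\subsection{Many vertex groups require many capturing pairs}
\begin{definition}
A deterministic rule is \emph{$(s,Y)$-rich} if, with probability at least $0.99$, a random set of $s$ taxa contains two taxa of which one captures the other at $(2,Y)$.
\end{definition}

Richness is preserved when $s$ or $Y$ is increased. We use the inequality of \citet{BK85}: if the elements of a finite set are selected independently, then the probability that several increasing events hold on pairwise disjoint sets of selected elements is at most the product of their probabilities.

\begin{lemma}\label{lem:rich}
Let $s\le n$ be a positive multiple of $64$, and let $T_0$ be a clock-like tree whose root has level less than $Y$. Assign the taxa to the leaves of $T_0$ at random. Let $M$ be the output, on the exact distances, of a deterministic rule that is not $(s,Y)$-rich. Then
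$$\E\left[g(M)\cdot\mathbf 1\{M\text{ corresponds to }T_0\}\right]=O(n/s).$$
\end{lemma}
\begin{proof}
Let $m(H)$ be the size of a maximum matching of a graph $H$. Let $F\subseteq M$ be the forest formed by the edges $\{v,\nu(v)\}$.

Root $M$ at a leaf. At least half of the internal vertices have depths of the same parity, and these can be matched to children. So $g(M)\le2m(M)$. Every component of $F$ contains an edge, so $M$ has fewer than $m(F)$ edges outside $F$. Hence $g(M)\le4m(F)$.

Let $\Gamma$ be the graph in which two taxa are adjacent if one captures the other at $(2,Y)$. It depends only on the rule. All distances in $T_0$ lie in $[2,Y)$, so $\nu(v)$ captures $v$ at $(2,Y)$. Thus $F\subseteq\Gamma$.

Before assigning the taxa, repeatedly delete from $T_0$ a lowest vertex that has more than $s/8$ remaining leaves below it, and set aside the subtrees below it. This deletes at most $8n/s$ vertices, and each resulting component contains at most $s/8$ leaves of $T_0$. Merge the leaf sets of the components greedily into at most $8n/s+1$ blocks, each of size at most $s/4$. If $M$ corresponds to $T_0$, then by Lemma \ref{lem:basic} $(ii)$ each deleted vertex lies on the path of at most one edge of a matching in $F$. Therefore
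\begin{equation}\label{eq:blocks}
m(F)\le8n/s+\sum_{\text{blocks }U}m(\Gamma[U]).
\end{equation}

Each block receives a random set of at most $s/4$ taxa. For comparison, let $Z$ contain each taxon independently with probability $s/(2n)$. We have $|Z|\le s$ with probability at least $1/2$. Since the rule is not rich, $Z$ spans an edge of $\Gamma$ with probability at most $0.995$. The van den Berg--Kesten inequality gives $\Pr(m(\Gamma[Z])\ge j)\le0.995^j$, and so $\E\,m(\Gamma[Z])\le199$.

By Chebyshev's inequality, $|Z|\ge s/4$ with probability at least $1/2$. Given its size, $Z$ is uniform, and $m(\Gamma[\cdot])$ is increasing. Hence $\E\,m(\Gamma[U])\le398$ for each block $U$, and the lemma follows from (\ref{eq:blocks}).
\end{proof}

\subsection{Safe rules that are rich are local}
This is the only step that uses non-binary trees.

\begin{lemma}\label{lem:local}
Let $0<\eps\le1$. Let $s$ and $\sigma$ be powers of $64$ with $64\le s\le\sigma\le n\eps/K$, and let $\sigma\le Y\le11\sigma$. Draw a deterministic rule from a randomized rule that is $\eps$-safe on all clock-like trees. The probability that it is $(s,Y)$-rich but not $2$-local at $(s,Y)$ is at most $1/45$.
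\end{lemma}
\begin{proof}
We describe two distributions over inputs. We show that each rule that is rich but not local fails with probability at least $0.9$ on one of them. By safety, such rules have probability at most $2\cdot0.01/0.9=1/45$.

In both distributions we draw $\lfloor n/s\rfloor$ disjoint sets of $s$ taxa, and build a subtree on each set $S$. The subtrees and the unused taxa are attached to a root at level $Y$. Estimates within $S$ will be less than $Y$, and estimates between $S$ and its complement will equal $Y$. Consequently, the partner of $c\in S$ lies in $S$ if and only if some $a\in S$ captures $c$ at $(\hat d_{ca},Y)$.

Fix a rule that is rich but not local, and write $\mu=\mu_Y(S)$. Since $\Pr(\mu<Y-2)>0.1$, one of the following cases applies.

\emph{Case 1: $\Pr(\mu<2)\ge0.05$.} In the first distribution, each subtree is a star whose center has level $2$, and there are no errors. With probability at least $0.04$, we have $\mu<2$ and some $b\in S$ is captured at $(2,Y)$ by a member of $S$. Then $\nu(b)\in S$, while at least $s/2$ members of $S$ have their partner outside $S$. Let $c\notin\{b,\nu(b)\}$ be one of them. The paths of $\{b,\nu(b)\}$ and $\{c,\nu(c)\}$ meet at the center of the star, so the rule fails. By Lemma \ref{lem:sampling} $(ii)$, this happens in some subtree except with probability $O(s/n)=O(1/K)$.

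\emph{Case 2: $\Pr(2\le\mu<Y-2)\ge0.05$.} Put $j=s/4$ and $w=(Y-4)/j$, so that $2\le w\le44\sigma/s$. In the second distribution, draw $\theta\in[0,1)$ for each subtree. The subtree has an upward path $h_0,\dots,h_{j-1}$, where $h_i$ has level $x_i=2+(i+\theta)w<Y-2$. Two leaves $b_i$ and $c_i$ are attached to each $h_i$. The remaining $s/2$ leaves form the base and are attached to $h_0$. The taxa of $S$ are assigned to the leaves at random. The distances from $c_i$ to the other taxa below $h_i$ receive the error $+\eps$. The distances from $b_i$ to the other taxa below $h_i$, except $c_i$, receive the error $-\eps$.

Fix a set $S$ with $2\le\mu<Y-2$. With probability at least $\eps/w$, some $i$ satisfies $|x_i-\mu|<\eps$. Fix $\theta$ and such an $i$. Let $a\in S\setminus\{b_i\}$ be the taxon for which $(\{b_i,a\},x_i-\eps)$ comes first. Reveal the taxon at $b_i$, then the position of $a$, and then the taxon at $c_i$. With probability at least $\frac12\cdot\frac12\cdot\frac{s/2-2}{s-2}\ge\frac1{10}$,
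$$\tau_Y(b_i,S)\ge\mu,\qquad a\text{ lies in the base},\qquad\tau_Y(c_i,S)\le\mu.$$

Suppose that this happens. All estimates from $b_i$ are at least $x_i-\eps$, with equality for $a$. Since $x_i-\eps<\mu$, the taxon $a$ captures $b_i$, and $\nu(b_i)=a$. All estimates from $c_i$ are at least $x_i+\eps>\mu$, so $\nu(c_i)\notin S$. The edges $\{b_i,a\}$ and $\{c_i,\nu(c_i)\}$ have no common end point and their paths meet at $h_i$, so the rule fails.

Thus a subtree causes a failure with probability $\Omega(\eps/w)=\Omega(\eps s/\sigma)$. By Lemma \ref{lem:sampling} $(ii)$, some subtree does so except with probability $O(\sigma/(n\eps))=O(1/K)$.
\end{proof}

\subsection{The optimal number of vertex groups}
\begin{thm}\label{thm:groups}
There are constants $\alpha,C>0$ such that the following holds for all $n\ge4$ and $0<\eps\le1/16$.
\begin{enumerate}[(i)]
\item Consider any randomized sorting rule that is $\eps$-safe on all clock-like trees, binary or not. Let $T_0$ be a clock-like tree whose root has level at most $n^{1/3}$, or let $T_0=B_n$. Assign the taxa to the leaves of $T_0$ at random. With probability at least $2/3$, the output $M$ on the exact distances satisfies
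$$g(M)\le\frac C\eps\exp\left(\frac C{n\eps^2}\right).$$
In particular, this holds with probability at least $2/3$ for some fixed assignment.
\item Let $n$ be a power of two. There is a randomized sorting rule that is $\eps$-safe on all clock-like trees and has the following property. For every assignment of the taxa to $B_n$ and every $\eps$-estimate, with probability at least $0.99$, the output $M$ corresponds to $B_n$ and satisfies
$$g(M)\ge\min\left\{\frac n2,\ \frac\alpha\eps\exp\left(\frac\alpha{n\eps^2}\right)\right\}.$$
\end{enumerate}
\end{thm}
\begin{proof}
$(i)$. By increasing $C$ we may assume that $n$ is large. Then the root of $B_n$ has level $2\log_2n\le n^{1/3}$. Put $\ell=2$, $\eta=\eps/2$, and $L=\lceil K/(n\eta^2)\rceil$. It suffices to prove that $g(M)=O(K64^L/\eta)$ with probability at least $2/3$. This is trivial if $64^L>n\eta/K$, so assume otherwise.

Let $\sigma$ be the largest power of $64$ that is at most $n\eta/K$. Then $64^L\le\sigma$, and in particular $L\le\ln n$. If $L\ge2$ then $1/\eta>\sqrt{n/K}\ge L$. So (\ref{eq:parameters}) holds. Moreover, $L\le\ln n$ gives $\eta\ge\sqrt{K/(n\ln n)}$, and hence $\sigma>n^{1/3}$.

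Let $s_0=\sigma/64^{L-1}$ be the smallest element of $\mathcal S$. Call a deterministic rule rich if it is $(s_0,\sigma)$-rich. Such a rule is $(s,Y)$-rich for all $s\in\mathcal S$ and $Y\ge\sigma$. By Lemma \ref{lem:local}, for each pair in $\mathcal S\times\mathcal Y$, the probability that the rule is rich and the pair is not good is at most $2/45$. By Markov's inequality, the probability that the rule is rich and more than a quarter of the pairs are not good is at most $8/45$. By Lemma \ref{lem:ladder} and safety, the probability that at least three quarters of the pairs are good is at most $1/20$. So the rule is rich with probability less than $0.23$.

The rule fails on $T_0$ with probability at most $0.01$. By Lemma \ref{lem:rich} and Markov's inequality, there is a constant $C'$ for which the following event has probability at most $0.05$: the rule is not rich, $M$ corresponds to $T_0$, and $g(M)>C'n/s_0$. The three probabilities sum to less than $1/3$. Finally, $\sigma>n\eta/(64K)$ gives $n/s_0\le K64^L/\eta$.

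$(ii)$. Apply Theorem \ref{thm:rule} with $\delta=1$ and
$$t=\min\left\{n,\ \left\lfloor k_0\exp\left(1/(25600\,n\eps^2)\right)\right\rfloor\right\}.$$
Then $256\,n\Lambda\eps^2\le0.01$, so the rule is $\eps$-safe. Every taxon of $B_n$ lies in a cherry, so at least $t/2$ cherries contain an active taxon, and $g(M)\ge t/2$. The claim follows because $k_0\ge1/(32\eps)$.
\end{proof}

No tree that corresponds to $B_n$ has more than $n/2$ vertex groups, since in each cherry at least one taxon forms a cell by itself. Thus the two parts of Theorem \ref{thm:groups} match up to the values of the constants. For $\eps\ge1/\sqrt n$, the optimal number of leaves is $n-\Theta(1/\eps)$.

\section{Scope of the lower bounds}
Theorem \ref{thm:radius} assumes bounded tolerance and needs safety only on binary trees. Theorem \ref{thm:groups} allows any tolerance and needs safety on non-binary trees as well. The two assumptions cannot both be dropped. Consider the rule that first lists the edges with an estimate below $3$, then the edges at one fixed taxon, and then all others. In a binary clock-like tree with $\eps<1$, each edge of the first kind is a cherry. So this rule is $\eps$-safe on binary clock-like trees, and it returns $n/2$ vertex groups on $B_n$.

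The lower bounds concern sorting rules only. They do not apply to a method that inspects the whole matrix before ordering the edges, for instance by running neighbor joining first. The algorithm of \citet{KL17a} does compute its ranking from the whole matrix. However, it uses the ranking only for exact ties, so on estimates without ties it agrees with a sorting rule of tolerance zero.

\end{document}
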